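# A short proof of asymptotic normality and the oracle property for simultaneous non-crossing quantile regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Wu (2011) established asymptotic normality and an oracle property for linear simultaneous non-crossing quantile regression (SNQR). Their setting is a regular fixed design in a bounded domain of fixed dimension, with well-behaved response densities and constraints that are necessary and sufficient for non-crossing. In this paper, we derive both results from one lemma on the subgradients of the loss. Its proof uses the mean and variance of a sum of indicators, one monotonicity inequality and the Lindeberg–Feller theorem. No quadratic expansion of the loss, convexity lemma or bound on the crossing probability is needed. Asymptotic normality and the oracle property for the SCAD penalty are obtained under the original assumptions. For a general penalty, we assume explicitly the local Taylor expansion that the original proof uses, and show that it cannot be dropped.

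**Keywords:** asymptotic normality; monotonicity; multiple quantile regression; non-crossing; oracle property; subgradient

## 1. Introduction

Quantile regression (QR), due to Koenker and Bassett (1978), describes how covariates affect each part of the distribution of a response. A full account can be found in Koenker (2005).

When several quantile levels are fitted one at a time, the fitted functions may appear in the wrong order. Liu and Wu (2011), hereafter LW, prevented this by ordering the coefficients of a kernel representation, and named the method simultaneous non-crossing quantile regression (SNQR). Their main results are the asymptotic normality of linear SNQR (their Theorem 1) and the oracle property of its penalised version (their Theorem 3). Bondell, Reich and Wang (2010) obtained asymptotic equivalence with ordinary QR for a related constrained estimator.

Such results rest on the limit theory of unconstrained QR, which LW quoted from Koenker (2005). The shortest complete route that we know is the convexity method of Pollard (1991) and Hjort and Pollard (1993). One expands the loss to second order, usually by the identity of Knight (1998), and bounds two moments of the remainder. A convexity lemma then makes the expansion uniform, and a further lemma compares the minimisers. Brunel (2025) developed the method for convex constraints. The oracle property needs an additional estimate, because an $o_p(1)$ error in the loss cannot distinguish a zero coefficient from a very small one. For penalised QR, see Wu and Liu (2009) and Wang, Wu and Li (2012).

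In this paper, we approximate only the subgradients of the loss. They are sums of indicators, so their behaviour at a fixed point is immediate, and one inequality makes the approximation uniform. The same estimate then gives the rate of convergence, the inactivity of the constraints, the normal limit and the exact zeros.

To see the idea, consider a single sample quantile. The derivative of the loss is non-decreasing, so its value at any point is trapped between its values at the neighbouring points of a grid. In several dimensions, one neighbour is enough, provided that it is chosen in the direction of the approximation error.

The ingredients have a history. Uniform linearity of the QR score goes back at least to Ruppert and Carroll (1980). That monotonicity or convexity yields such uniformity is known from Rockafellar (1970, Section 24), Brown (1985), Ritov (1987), Bai, Rao and Wu (1992) and Niemiro (1992), and these are the closest precursors of our lemma. Testing a monotone map in the direction of the error is the device of Minty (1962). The comparison on a sphere follows Fan and Li (2001). Kim, Choi and Oh (2008) and Wang et al. (2012) proved oracle properties by showing that the oracle estimator is a local minimiser. Our contribution is a short, complete argument assembled from these ideas, together with proofs of two uniformity statements that LW left implicit.

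Section 2 recalls the estimators, and Section 3 states the results. Section 4 compares the proofs. All proofs are given in the appendix.

## 2. Methodology

In this section, we set up linear SNQR and its penalised version. Let $x_1,x_2,\ldots$ be fixed points of $\mathcal X\subset\mathbb R^d$, and put $z_i=(1,x_i^{\mathrm T})^{\mathrm T}$. The responses $Y_i$ are independent with distribution functions $F_i$. The dimension $d$, the levels $0<\tau_1<\cdots<\tau_K<1$ and the weights $W_1,\ldots,W_K>0$ are fixed. Norms are Euclidean for vectors and operator norms for matrices.

### 2.1. *Linear case*

Write $\theta_k=(\beta_{0k},\ldots,\beta_{dk})^{\mathrm T}$ for the coefficients at level $\tau_k$, and stack them into $\theta\in\mathbb R^{K(d+1)}$. With the check function $\rho_\tau(t)=t\{\tau-I(t<0)\}$, the loss is

$$
\ell_n(\theta)=\sum_{k=1}^K W_k\sum_{i=1}^n\rho_{\tau_k}(Y_i-z_i^{\mathrm T}\theta_k). \tag{1}
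$$

Its unconstrained minimisers are the individual QR estimates.

For bounded $\mathcal X$, let $c$ be the least non-negative number such that $x^{\mathrm T}x'+c\ge0$ for all $x,x'\in\mathcal X$. SNQR represents the $k$th quantile function as $b_k+\sum_{i=1}^n w_{ki}(x_i^{\mathrm T}x+c)$, that is,

$$
\theta_k=b_k\binom10+\sum_{i=1}^n w_{ki}\binom{c}{x_i},
\qquad\text{with } b_k\le b_{k+1},\ \ w_{ki}\le w_{k+1,i}\ \text{ for } k<K. \tag{2}
$$

Let $\Theta_n$ be the set of $\theta$ having such a representation. Linear SNQR minimises $\ell_n$ over $\Theta_n$. We call $\theta$ *non-crossing* if $(1,x^{\mathrm T})\theta_k$ is non-decreasing in $k$ for every $x\in\mathcal X$. Every element of $\Theta_n$ is non-crossing.

### 2.2. *Variable selection*

Given a penalty $p_\lambda$ with $\lambda=\lambda_n$, sparse SNQR solves

$$
\min_{\theta\in\Theta_n}\ \ell_n(\theta)+n\sum_{j=1}^d p_\lambda\Big(\max_k|\beta_{jk}|\Big). \tag{3}
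$$

The factor $n$ is the scaling of LW's Equation (26), to which their conditions on $\lambda$ refer. The main example is the smoothly clipped absolute deviation (SCAD) penalty of Fan and Li (2001). It is differentiable on $(0,\infty)$, equals $\lambda t$ on $[0,\lambda]$ and is constant on $[a\lambda,\infty)$, where $a>2$ is fixed.

Local minimisers are understood in terms of $\theta$. By continuity, any feasible kernel coefficients that represent one are locally optimal as well. Estimators are taken to be measurable selections.

## 3. Theoretical properties

In this section, we first list the assumptions of LW and extract what the proofs need. We then treat the unpenalised and penalised estimators in turn.

**Condition A:** For $0<\tau<1$, the quantiles are linear: $\xi_i(\tau):=F_i^{-1}(\tau)=z_i^{\mathrm T}\theta(\tau)$. Each $F_i$ has a continuous density $f_i$, and the numbers $f_{ik}=f_i(\xi_i(\tau_k))$ are bounded away from $0$ and $\infty$.

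**Condition B:** For some positive-definite matrices $\Sigma_0$ and $\Sigma_1(\tau_k)$,

$$
\frac1n\sum_{i=1}^n z_iz_i^{\mathrm T}\to\Sigma_0,\qquad
\frac1n\sum_{i=1}^n f_{ik}z_iz_i^{\mathrm T}\to\Sigma_1(\tau_k),\qquad
\max_{i\le n}\frac{\|z_i\|}{\sqrt n}\to0 .
$$

**Condition N:** The constraints are necessary and sufficient for non-crossing. That is, for all large $n$, $\Theta_n$ is the set of all non-crossing $\theta$.

Let $\theta^*$ be the true parameter, with blocks $\theta_k^*=\theta(\tau_k)$, and put $\xi_{ik}=z_i^{\mathrm T}\theta_k^*$. Conditions A and N enter only through the following two properties.

**Condition A′:** For some bounded numbers $f_{ik}$, we have $F_i(\xi_{ik}+t)=\tau_k+f_{ik}t+o(t)$ as $t\to0$, uniformly in $i$.

**Condition N′:** Some fixed neighbourhood of $\theta^*$ lies in $\Theta_n$ for all large $n$.

**PROPOSITION 1** *Suppose that $\mathcal X$ is bounded and Conditions A and B hold. Then* (i) *Condition A′ holds, and* (ii) *Condition N implies Condition N′.*

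The theorems below hold for any feasible sets $\Theta_n$ satisfying Condition N′. In particular, they cover unconstrained estimation.

### 3.1. *Asymptotic normality of linear SNQR*

Consider the convex function $G_n(u)=\ell_n(\theta^*+u/\sqrt n)$. A vector $g$ is a subgradient at $u$, written $g\in\partial G_n(u)$, if $G_n(v)\ge G_n(u)+g^{\mathrm T}(v-u)$ for all $v$. The right derivative of $t\mapsto\rho_\tau(y-t)$ is $I(y\le t)-\tau$. Hence one subgradient at $u$ is the vector $S_n(u)$ with blocks

$$
S_{nk}(u)=\frac{W_k}{\sqrt n}\sum_{i=1}^n z_i\Big\{I\Big(Y_i\le\xi_{ik}+\frac{z_i^{\mathrm T}u_k}{\sqrt n}\Big)-\tau_k\Big\}.
$$

Put $T_n=S_n(0)$. Let $H$ be block diagonal with blocks $W_k\Sigma_1(\tau_k)$, and let $\mu>0$ be its smallest eigenvalue. Write $\gamma_{kl}=\min(\tau_k,\tau_l)-\tau_k\tau_l$.

**LEMMA 1** *Under Conditions A′ and B, $T_n$ converges in distribution to a centred normal vector with covariance blocks $W_kW_l\gamma_{kl}\Sigma_0$. For any random radii $R_n=O_p(1)$,*

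$$
\Delta_n:=\sup\big\{\|g-T_n-Hu\|:\ \|u\|\le R_n,\ g\in\partial G_n(u)\big\}=o_p(1). \tag{4}
$$

*Consequently, there is $M_n=O_p(1)$ such that, for all $\|u\|,\|v\|\le R_n$,*

$$
|G_n(u)-G_n(v)|\le M_n\|u-v\|, \tag{5}
$$

$$
G_n(u)-G_n(0)\ge\|u\|\big(\tfrac14\mu\|u\|-\|T_n\|-\Delta_n\big). \tag{6}
$$

Note that Equation (4) covers every subgradient. It therefore applies to $g=0$ at a minimiser, and observations with zero residual need no separate treatment.

**THEOREM 1** *Assume Conditions A′, B and N′. With probability tending to* 1, *the constrained and unconstrained minimisers of $\ell_n$ form the same non-empty set. Any choice $\hat\theta$ of minimiser satisfies*

$$
\sqrt n(\hat\theta-\theta^*)=-H^{-1}T_n+o_p(1). \tag{7}
$$

*This vector is asymptotically centred normal with covariance blocks $\gamma_{kl}\Sigma_1(\tau_k)^{-1}\Sigma_0\Sigma_1(\tau_l)^{-1}$. In particular,*

$$
\sqrt n(\hat\theta_k-\theta_k^*)\longrightarrow N\big(0,\ \tau_k(1-\tau_k)\Sigma_1(\tau_k)^{-1}\Sigma_0\Sigma_1(\tau_k)^{-1}\big).
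$$

By Proposition 1, this contains Theorem 1 of LW under their assumptions.

### 3.2. *Oracle properties of sparse linear SNQR*

Put $m_j=\max_k|\beta^*_{jk}|$ and $\mathcal A=\{j\ge1:m_j>0\}$, with complement $\mathcal A^c$ in $\{1,\ldots,d\}$. Let $V$ be the subspace on which $\beta_{jk}=0$ for all $j\in\mathcal A^c$ and all $k$. The *oracle problem* minimises the objective in (3) over $V$, without non-crossing constraints. A *$\sqrt n$-consistent local minimiser* is a sequence $\hat\theta=\theta^*+O_p(n^{-1/2})$ that is a local minimiser with probability tending to 1.

**Condition P:** The penalty is continuous on $[0,\infty)$ and differentiable on $(0,\infty)$. Moreover $\lambda\to0$, $\sqrt n\lambda\to\infty$, and

(P1) $\liminf_{\lambda\to0+}\liminf_{t\to0+}p_\lambda'(t)/\lambda>0$;

(P2) for $j\in\mathcal A$, $p'_\lambda(m_j)=O(n^{-1/2})$ and, uniformly for $t$ in bounded sets,

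$$
n\{p_\lambda(m_j+t/\sqrt n)-p_\lambda(m_j)\}=\sqrt n\,p_\lambda'(m_j)\,t+o(1). \tag{8}
$$

In place of Equation (8), LW state the condition $p''_\lambda(m_j)\to0$. The proof of their Lemma 2 uses it through a Taylor expansion, which is what Equation (8) records. The expansion holds whenever $p''_\lambda\to0$ uniformly near $m_j$. Convergence at the single point $m_j$ is not enough for the oracle property, as an example in the appendix shows.

By (P1), there are $\kappa>0$ and $\delta_n>0$ such that, for large $n$,

$$
p_\lambda'(t)\ge\kappa\lambda\quad\text{for } 0<t\le\delta_n/\sqrt n. \tag{9}
$$

**THEOREM 2** *Assume Conditions A′, B, N′ and P.*

(i) *The oracle problem has a $\sqrt n$-consistent local minimiser.*

(ii) *Every such sequence is also a $\sqrt n$-consistent local minimiser of problem* (3).

(iii) *If Equation* (9) *holds with $\delta_n\to\infty$, then, conversely, every $\sqrt n$-consistent local minimiser of problem* (3) *lies in $V$ and is a local minimiser of the oracle problem, with probability tending to* 1.

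Parts (i) and (ii) give a local solution of sparse SNQR that discards all inactive variables and equals an oracle estimator. It therefore shares all asymptotic properties of that estimator. For the SCAD penalty, we can identify the limit. Let the subscript $\mathcal B$ denote restriction of a vector or matrix to the indices $\{0\}\cup\mathcal A$.

**PROPOSITION 2** *Assume Conditions A′, B and N′, and use the SCAD penalty with $\lambda\to0$ and $\sqrt n\lambda\to\infty$. Then problem* (3) *has a $\sqrt n$-consistent local minimiser. Every such sequence $\hat\theta$ satisfies $P(\hat\theta\in V)\to1$ and*

$$
\sqrt n(\hat\theta_k-\theta_k^*)_{\mathcal B}\longrightarrow N\big(0,\ \tau_k(1-\tau_k)\Sigma_{1,\mathcal B}(\tau_k)^{-1}\Sigma_{0,\mathcal B}\Sigma_{1,\mathcal B}(\tau_k)^{-1}\big).
$$

Together with Proposition 1, these results give Theorem 3 of LW, with their second-derivative condition read as Equation (8). Taking $\Theta_n$ to be the whole space gives their Theorem 2 and Proposition 4.

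## 4. Discussion

In this paper, we have reduced the limit theorems for linear SNQR to Equation (4). Compared with the convexity method, moments of Bernoulli variables replace the second-order expansion of the loss, and the single inequality (A1) replaces the convexity lemma. The normal limit follows on setting $g=0$. The larger saving is in the oracle property, where sparsity follows from the Lipschitz bound (5) with no further probabilistic estimate. The exponential bound on the crossing probability, which LW state as an intermediate step, is neither used nor reproved.

Proposition 1 supplies two facts that the earlier route also requires: a uniform expansion of the $F_i$, and a positive gap between the true quantile functions over all of $\mathcal X$. Its proof shows that Condition N is restrictive, since for $K\ge2$ it forces a bounded domain into the convex hull of finitely many design points. Condition N holds, for instance, when $\mathcal X=[-1,1]$ and both endpoints occur in the design. Our theorems need only Condition N′. They do not cover a true parameter on the boundary of the feasible set, or nonlinear kernels.

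## References

Bai, Z.D., Rao, C.R., and Wu, Y. (1992), 'M-Estimation of Multivariate Linear Regression Parameters under a Convex Discrepancy Function', *Statistica Sinica*, 2, 237–254.

Bondell, H.D., Reich, B.J., and Wang, H. (2010), 'Noncrossing Quantile Regression Curve Estimation', *Biometrika*, 97, 825–838.

Brown, B.M. (1985), 'Multiparameter Linearization Theorems', *Journal of the Royal Statistical Society*, Ser. B, 47, 323–331.

Brunel, V.-E. (2025), 'Asymptotics of Constrained M-Estimation under Convexity', arXiv:2511.04612.

Fan, J., and Li, R. (2001), 'Variable Selection via Nonconcave Penalized Likelihood and Its Oracle Properties', *Journal of the American Statistical Association*, 96, 1348–1360.

Hjort, N.L., and Pollard, D. (1993), 'Asymptotics for Minimisers of Convex Processes', preprint, arXiv:1107.3806.

Kim, Y., Choi, H., and Oh, H.-S. (2008), 'Smoothly Clipped Absolute Deviation on High Dimensions', *Journal of the American Statistical Association*, 103, 1665–1673.

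Knight, K. (1998), 'Limiting Distributions for $L_1$ Regression Estimators under General Conditions', *Annals of Statistics*, 26, 755–770.

Koenker, R. (2005), *Quantile Regression*, New York: Cambridge University Press.

Koenker, R., and Bassett, G. (1978), 'Regression Quantiles', *Econometrica*, 46, 33–50.

Liu, Y., and Wu, Y. (2011), 'Simultaneous Multiple Non-crossing Quantile Regression Estimation Using Kernel Constraints', *Journal of Nonparametric Statistics*, 23, 415–437.

Minty, G.J. (1962), 'Monotone (Nonlinear) Operators in Hilbert Space', *Duke Mathematical Journal*, 29, 341–346.

Niemiro, W. (1992), 'Asymptotics for M-Estimators Defined by Convex Minimization', *Annals of Statistics*, 20, 1514–1533.

Pollard, D. (1991), 'Asymptotics for Least Absolute Deviation Regression Estimators', *Econometric Theory*, 7, 186–199.

Ritov, Y. (1987), 'Tightness of Monotone Random Fields', *Journal of the Royal Statistical Society*, Ser. B, 49, 331–333.

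Rockafellar, R.T. (1970), *Convex Analysis*, Princeton: Princeton University Press.

Ruppert, D., and Carroll, R.J. (1980), 'Trimmed Least Squares Estimation in the Linear Model', *Journal of the American Statistical Association*, 75, 828–838.

Wang, L., Wu, Y., and Li, R. (2012), 'Quantile Regression for Analyzing Heterogeneity in Ultra-High Dimension', *Journal of the American Statistical Association*, 107, 214–222.

Wu, Y., and Liu, Y. (2009), 'Variable Selection in Quantile Regression', *Statistica Sinica*, 19, 801–817.

## Appendix

*Proof of Proposition 1* (i) Each $\xi_i(\cdot)$ has derivative $1/f_{ik}$ at $\tau_k$. By Condition B, some $d+1$ of the $z_i$ form a basis. Since $\mathcal X$ is bounded, every $z_i$ is a combination of these with uniformly bounded coefficients. By linearity, $\xi_i(\cdot)$ is the same combination of $d+1$ fixed quantile functions. Hence $\xi_i(\tau_k+h)=\xi_{ik}+h/f_{ik}+o(h)$ uniformly in $i$.

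Given $\varepsilon>0$, put $h_\pm=f_{ik}t\pm\varepsilon|t|$. As the $f_{ik}$ are bounded, for all small $|t|$ and all $i$,

$$
\xi_i(\tau_k+h_-)\le\xi_{ik}+t\le\xi_i(\tau_k+h_+).
$$

Applying $F_i$ gives $|F_i(\xi_{ik}+t)-\tau_k-f_{ik}t|\le\varepsilon|t|$.

(ii) The case $K=1$ is trivial. Otherwise, fix an $n$ at which Condition N applies, and let $\mathcal P$ be the convex hull of $x_1,\ldots,x_n$. Any affine function that is non-negative on $\mathcal X$ is the gap between two consecutive members of a non-crossing family. By Equation (2), it has the form

$$
b+\sum_{i=1}^n w_i(x_i^{\mathrm T}x+c),\qquad b,w_i\ge0 .
$$

Since $\mathcal X$ is bounded, such a function can have any slope. In particular, for a non-zero design point $x_l$ with $l\le n$, the vector $-x_l$ is a non-negative combination of the $x_i$. This shows that $0\in\mathcal P$. It also shows that $x_l^{\mathrm T}x_i<0$ for some $i$, so $c>0$.

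For $y\in\mathcal X$, apply the representation to the function $x\mapsto y^{\mathrm T}x+c$. Comparing coefficients gives $y=\sum w_ix_i$ and $\sum w_i\le1$. Thus $\mathcal X\subset\mathcal P$.

The true gap $(1,x^{\mathrm T})(\theta^*_{k+1}-\theta^*_k)$ is positive at each $x_i$, because $F_i$ is continuous. It is therefore bounded away from zero on $\mathcal P$. Hence all $\theta$ near $\theta^*$ are non-crossing, and Condition N′ follows. ■

*Proof of Lemma 1* The vector $T_n$ is a sum of $n$ independent centred vectors, whose norms tend to zero uniformly. Its covariance blocks tend to $W_kW_l\gamma_{kl}\Sigma_0$. The Lindeberg–Feller theorem gives the first claim, so $T_n=O_p(1)$.

Fix $v$ and $k$. The difference between the $i$th indicators in $S_{nk}(v)$ and $S_{nk}(0)$ is, up to sign, a Bernoulli variable. By Conditions A′ and B, its mean is

$$
\pi_i=\{f_{ik}+o(1)\}\,z_i^{\mathrm T}v_k/\sqrt n,
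$$

uniformly in $i\le n$. So the mean of $S_{nk}(v)-S_{nk}(0)$ tends to $W_k\Sigma_1(\tau_k)v_k$. Its total variance is at most $W_k^2\max_{i\le n}|\pi_i|\cdot n^{-1}\sum_i\|z_i\|^2$, which tends to zero. Thus, for each fixed $v$,

$$
D_n(v):=S_n(v)-T_n-Hv=o_p(1).
$$

Since $R_n=O_p(1)$, it suffices to prove Equation (4) for a constant radius $R$. Fix $\varepsilon>0$ and a finite $\varepsilon$-net $\mathcal E$ of the ball of radius $R+2\varepsilon$. Let $\|u\|\le R$ and $g\in\partial G_n(u)$, and suppose that the error $e=g-T_n-Hu$ is non-zero. Choose $v\in\mathcal E$ within $\varepsilon$ of $u+2\varepsilon e/\|e\|$. Then $h=v-u$ satisfies $\|h\|\le3\varepsilon$ and $e^{\mathrm T}h\ge\varepsilon\|e\|$. Adding the subgradient inequalities at $u$ and $v$ gives

$$
0\le\{S_n(v)-g\}^{\mathrm T}h=\{D_n(v)+Hh-e\}^{\mathrm T}h\le3\varepsilon\|D_n(v)\|+9\varepsilon^2\|H\|-\varepsilon\|e\|. \tag{A1}
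$$

Hence $\Delta_n\le3\max_{v\in\mathcal E}\|D_n(v)\|+9\varepsilon\|H\|$. The maximum is $o_p(1)$ and $\varepsilon$ is arbitrary, which proves Equation (4).

All subgradients on the ball of radius $R_n$ have norm at most $M_n=\|T_n\|+\|H\|R_n+\Delta_n$. This gives Equation (5). The subgradient inequalities at $0$ and $u/2$ give

$$
G_n(u)-G_n(0)\ge\tfrac12\{S_n(0)+S_n(u/2)\}^{\mathrm T}u\ge T_n^{\mathrm T}u+\tfrac14u^{\mathrm T}Hu-\Delta_n\|u\|,
$$

and Equation (6) follows. ■

*Proof of Theorem 1* Take $R_n=4(\|T_n\|+1)/\mu$. With probability tending to 1, we have $\Delta_n<1$ and, by Condition N′, $\theta^*+u/\sqrt n\in\Theta_n$ for all $\|u\|\le R_n$.

On this event, Equation (6) gives $G_n(u)>G_n(0)$ for $\|u\|=R_n$. By convexity, the same holds for $\|u\|\ge R_n$. So the constrained and unconstrained minimisers are both exactly the minimisers over the ball, which exist by compactness. Any such minimiser $\hat u$ has $0\in\partial G_n(\hat u)$, and hence $\|T_n+H\hat u\|\le\Delta_n$. This proves Equation (7), and the limit law follows from that of $T_n$. ■

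*Proof of Theorem 2* Let $Q_n(u)$ be the objective in (3) evaluated at $\theta^*+u/\sqrt n$.

(i) Let the constant $C$ bound the norm of $(\sqrt n\,p'_\lambda(m_j))_{j\in\mathcal A}$, and take $R_n=4(\|T_n\|+C+1)/\mu$. For $u\in V$, only the active penalty terms vary. Their arguments are $m_j+t_j/\sqrt n$ with $|t_j|\le\max_k|u_{jk}|$, so that $\sum_jt_j^2\le\|u\|^2$. By Equations (6) and (8), uniformly over $u\in V$ with $\|u\|=R_n$,

$$
Q_n(u)-Q_n(0)\ge R_n(C+1-\Delta_n)-CR_n-o_p(1)\ge4/\mu-o_p(1).
$$

Thus, with probability tending to 1, a minimiser of $Q_n$ over $\{u\in V:\|u\|\le R_n\}$ has norm less than $R_n$. It is then a local minimiser over $V$.

For (ii) and (iii), let $\hat u=\sqrt n(\hat\theta-\theta^*)$ for the sequence in question, and take $R_n=\|\hat u\|+1$. With probability tending to 1, the ball of radius $R_n$ is feasible and $\kappa\lambda\sqrt{n/K}>M_n$. We work on this event.

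Let $\|u\|\le R_n$, let $h$ be the component of $u$ orthogonal to $V$, and suppose that $\|h\|\le\delta_n$. For $0<s\le1$, Equations (5) and (9) give

$$
Q_n(u)-Q_n(u-sh)\ge s\Big(\kappa\lambda\sqrt n\sum_{j\in\mathcal A^c}\max_k|h_{jk}|-M_n\|h\|\Big)\ge s\|h\|\big(\kappa\lambda\sqrt{n/K}-M_n\big). \tag{A2}
$$

The right side is positive unless $h=0$.

(ii) Here $\hat u\in V$. If $u$ is close enough to $\hat u$, then $\|h\|\le\delta_n$, and $u-h$ is a point of $V$ close to $\hat u$. Taking $s=1$ gives $Q_n(u)\ge Q_n(u-h)\ge Q_n(\hat u)$.

(iii) Since $\delta_n\to\infty$, inequality (A2) applies to $u=\hat u$ with probability tending to 1. If $h\ne0$, small values of $s$ contradict local minimality. Hence $\hat u\in V$. As a neighbourhood of $\hat u$ is feasible, $\hat u$ is a local minimiser over $V$. ■

*Proof of Proposition 2* The SCAD penalty satisfies (P1), and Equation (9) holds with $\kappa=1$ and $\delta_n=\sqrt n\lambda\to\infty$. For $j\in\mathcal A$ and large $n$, it is constant on $[m_j/2,\infty)$, so (P2) holds as well. Theorem 2 gives existence. It also shows that, with probability tending to 1, $\hat\theta$ lies in $V$ and is a local minimiser of the oracle problem.

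For large $n$, the total penalty is constant on a fixed neighbourhood of $\theta^*$ in $V$. So, with probability tending to 1, $\hat\theta$ is a local minimiser of $\ell_n$ over $V$, and by convexity a global one. The submodel with covariates in $\mathcal A$ satisfies Conditions A′ and B, with matrices $\Sigma_{0,\mathcal B}$ and $\Sigma_{1,\mathcal B}(\tau_k)$. Theorem 1, applied to this submodel without constraints, gives the limit. ■

*Example showing that Equation* (8) *cannot be dropped* Take $K=d=1$, true slope $1$ and $\lambda=n^{-1/4}$. Let $p'_\lambda$ be smooth and non-increasing, equal to $\lambda$ on $(0,1-2/n]$ and to $0$ on $[1-1/n,\infty)$. Then (P1) holds and $p'_\lambda(1)=p''_\lambda(1)=0$.

By Theorem 1, with probability tending to $1/2$, all minimisers of $\ell_n$ have slope below $1-2/n$. On that event, no point with slope at least $1-2/n$ is a local minimiser of problem (3). Indeed, a small move towards a minimiser of $\ell_n$ strictly lowers the loss without raising the penalty.

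At a $\sqrt n$-consistent point with slope below $1-2/n$, lowering the slope reduces the penalty at rate $\sqrt n\lambda\to\infty$ on the scale of $u$. By Equation (5), the loss changes at rate $O_p(1)$, so such a point is a local minimiser only with probability tending to 0. Hence no $\sqrt n$-consistent local minimiser exists. ■
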